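Claude

*Autonomous unpublished manuscript*

*Article*

# Exponential lower bounds for the exact analysis of a multi-state cold-standby system with multiple vacations and loss of units

**Abstract:** Ruiz-Castro modelled a cold-standby system with $n$ units, external shocks, preventive maintenance, multiple vacations and loss of units by a marked Markovian arrival process. The model stores the sequence of tasks waiting for the repairperson, so it has $\Theta(2^n)$ states. We show that, generically, this size can be reduced by at most a constant factor. Fix the phase orders, with at least two shock phases, two minor stages and one major stage. For almost all values of the probabilities, every $n\ge2$ and every vacation threshold, any exact matrix representation of the availability function or of the replacement time has order at least $2^n-1$. The stationary availability, the replacement rate and the mean replacement time are rational functions of degree at least $2^n-1$. For suitable data with $O(n)$ bits, their exact values are fractions with $\Theta(n2^n)$ bits. The proof connects the repair queue with a system of coalescing particles.

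## 1. Introduction

Phase-type (PH) distributions and marked Markovian arrival processes (MMAP) give exact formulas for complex redundant systems. How many units these formulas can handle depends on the order of the matrices involved.

In [1], a cold-standby system with loss of units is served by one repairperson, who takes vacations and performs corrective repair and preventive maintenance. A related system with several repairpersons was modelled in [2], and a continuous-time version in [3]. The tasks in [1] are served in order of arrival, and the state records their whole sequence. Each additional unit therefore roughly doubles the order of the model.

In several multi-class queues this growth can be avoided. For first-come-first-served queues with an infinite buffer, [4], [5] and [6] obtained delay or queue-length distributions without solving a chain on all sequences of types. More recently, [7] computed the queue-length distribution and loss probabilities of a finite last-come-first-served queue without its exponentially large chain. It is natural to ask whether a similar reduction exists for [1], particularly when only one measure, such as the availability, is wanted.

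Minimal orders have been studied for PH distributions in [8] and for rational arrival processes in [9]. This theory gives criteria for a given representation to be minimal, but does not determine how the minimal order grows in a family of standby systems. We know of no earlier exponential lower bound for this family.

Here we prove such a bound when there are at least two shock phases, two minor stages and one major stage. The phase orders stay fixed as $n$ grows.

- The main stationary measures are rational functions of degree at least $2^n-1$ (Theorem 1).
- For almost all parameter values, order at least $2^n-1$ is needed to reproduce exactly the availability function alone, or the replacement time alone (Theorem 2). This covers all matrix representations, including those with negative or complex entries.
- In the worst case, writing the exact availability as a fraction takes exponentially many bits (Theorem 3).

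The reason is a feedback effect. While the system is down, the task at the head of the queue influences the shock phase met by the next online unit. That phase influences the task added at the tail. The queue thus acts as a shift register, whose matrix resembles the screw transfer matrix of [10]. We analyse a limit of this matrix using the determinant formula for non-colliding particles [11] and the exchange of alternating paths used to prove log-concavity for matchings [12].

Section 2 recalls the system, and Section 3 constructs a family of test systems. Section 4 proves the bounds on degree and order. Net profit and exact evaluation are treated in Section 5. Section 6 applies the results to the example of [1], and Section 7 concludes. Three longer proofs are given in the appendices.

## 2. Assumptions of the system: states and parameters

### *2.1. The assumptions*

We use the discrete-time system of [1], with $n\ge2$ units and vacation threshold $R\in\{1,\dots,n\}$. A column of ones is denoted by $\mathbf e$, and $\mathbf B^0=\mathbf e-\mathbf{Be}$ for a matrix $\mathbf B$.

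Assumption 1. Shocks form a PH renewal process $(\boldsymbol\gamma,\mathbf L)$ of order $t$, which also runs while the system is down. We put $\mathbf K=\mathbf L^0\boldsymbol\gamma$ and $\mathbf L_*=\mathbf L+\mathbf K$.

Assumption 2. The online unit has $m$ stages and initial distribution $\boldsymbol\alpha$. The first $n_1$ stages are minor and the others major. In each step the unit moves, fails repairably or is lost according to $(\mathbf T,\mathbf T_r^0,\mathbf T_{nr}^0)$. A shock in that step destroys it with probability $\omega^0$. Otherwise, if the unit has not failed, the shock causes a second move according to $(\mathbf W,\mathbf W_r^0,\mathbf W_{nr}^0)$.

Assumption 3. Inspection intervals are PH $(\boldsymbol\eta,\mathbf M)$ of order $\varepsilon$, restarted for each online unit. An inspected unit that began the step in a major stage, and does not fail in that step, leaves for preventive maintenance.

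Assumption 4. Corrective repairs (type 1) and preventive maintenance tasks (type 2) are served in order of arrival. Type $i$ takes a PH $(\boldsymbol\beta_i,\mathbf S_i)$ time of order $z_i$ and renews the unit. A vacant online place is filled at once if a unit is operational.

Assumption 5. Vacations are PH $(\mathbf v,\mathbf V)$ of order $\upsilon$. After a task or a vacation, a vacation begins if at least $R$ units are operational. Otherwise the next task, if any, begins. A vacation is interrupted when fewer than $R$ units remain.

Assumption 6. Lost units are removed. After the last loss the system is replaced: there are $n$ new units and a vacation begins. The initial state is of this kind, with the shock phase drawn from the stationary vector $\boldsymbol\gamma_{st}$ of $\mathbf L_*$.

### *2.2. The state space and the measures*

A state consists of the number $k$ of remaining units, the word over $\{1,2\}$ listing the tasks in the facility, and the active phases. The transition matrix $\mathbf D$ therefore has order less than

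$$2^{n+2}\,mt\varepsilon\,(\upsilon+\max\{z_1,z_2\}).\tag{1}$$

Let $\boldsymbol\phi$ be the initial distribution, and let $\mathbf D'$ be $\mathbf D$ with the replacement transitions deleted. The first replacement time $\tau$ and the availability satisfy

$$P(\tau>\nu)=\boldsymbol\phi(\mathbf D')^\nu\mathbf e,\qquad A(\nu)=\boldsymbol\phi\mathbf D^\nu\mathbf e_{up},$$

where $\mathbf e_{up}$ indicates the states with an online unit. As in [1], $A$ is the stationary availability and $\Lambda^{NS}$ the stationary replacement rate.

### *2.3. The parameter space*

The data form a finite list of probability vectors. These are the initial vectors, the matrix rows completed by their exit probabilities, and $(\omega^0,1-\omega^0)$. A *class* $\mathcal P$ is obtained by fixing the phase orders and $n_1$, and declaring some entries, possibly none, to be zero.

A class is *admissible* if $t\ge2$, $2\le n_1<m$, and it contains the test systems of Section 3.1. The last condition is automatic if no zeros are declared. It also holds if the only requirement is that $\mathbf T$ and $\mathbf W$ be upper triangular.

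We obtain coordinates on $\mathcal P$ by eliminating one free entry from each probability vector. In the first rows of $\mathbf T$ and $\mathbf W$ we eliminate $T(1,2)$ and $W(1,2)$. "Almost all" and "interior" refer to these coordinates. Two of them are

$$x_1=T_r^0(1),\qquad x_2=W(1,m).$$

The matrices $\mathbf D$ and $\mathbf D'$ are jointly affine in $(x_1,x_2)$. Indeed, $T(1,2)$ multiplies only the second row of $(\mathbf W,\mathbf W_r^0,\mathbf W_{nr}^0)$, which involves neither variable.

For a rational function $F$ in lowest terms, $\deg F$ denotes the larger of the total degrees in $(x_1,x_2)$ of its numerator and denominator.

## 3. Modelling a family of test systems

Specialising parameters cannot increase the degree of a rational function. It is therefore enough to find one family of systems with large degree.

### *3.1. The test systems*

Take $\zeta,y,\delta,u,\kappa\in(0,1)$. All initial PH vectors are concentrated on phase 1, and $\mathbf M=\mathbf 0$, $\mathbf V=\mathbf 0$, $\omega^0=0$. The nonzero probabilities for the online unit are

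$$T(1,1)=\tfrac12,\quad T_r^0(1)=\tfrac\zeta2,\quad T(1,2)=\tfrac{1-\zeta}2,\qquad W(1,m)=\zeta y,\quad W(1,2)=1-\zeta y,$$

$$T(2,2)=1-\kappa,\quad T_{nr}^0(2)=\kappa,\quad T(m,m)=1,$$

together with $T_{nr}^0(i)=1$ for $2<i<m$ and $W(i,i)=1$ for $i\ge2$. Put $S_1(1,1)=1-\delta$ and $S_2(1,1)=1-\delta^3$. On the first two shock phases put

$$\mathbf L=\begin{pmatrix}(1-u)(1-\delta^2)&\delta^2\\0&1-\delta^3\end{pmatrix},\qquad\text{so that}\quad\mathbf K=\begin{pmatrix}u(1-\delta^2)&0\\\delta^3&0\end{pmatrix}.$$

All other entries of $\mathbf L,\mathbf S_1,\mathbf S_2$ are zero, and the other phases are never entered.

A unit that reaches stage $m$ leaves for maintenance in the next step. A unit that reaches stage 2 stays there for a geometric time of mean $1/\kappa$ and is then lost.

From every state, a replacement ending in shock phase 1 is possible. Hence $\mathbf I-\mathbf D'$ is invertible and $\mathbf D$ has a unique stationary vector. The same holds in the interior of an admissible class, where all these transitions remain possible. By Cramer's rule, $A$, $\Lambda^{NS}$ and $\mathbb E\tau$ are rational functions whose denominators vanish neither at interior points nor at test systems.

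### *3.2. The embedded chain*

Call one period online a *life*, and observe the system when a life begins. Vacations last one step, so the repairperson works exactly when there is a task and fewer than $R$ units are operational.

With $k$ units remaining (*level* $k$), the observed state is thus $(j,w)$. Here $j\in\{1,2\}$ is the shock phase and $w$ is a word of length at most $k-1$. The $2^k$ states with $|w|=k-1$ are called *full*.

Define

$$\mathbf J=(2\mathbf I-\mathbf L)^{-1},\qquad \mathbf X_1=\mathbf J\mathbf L_*,\qquad \mathbf X_2=y\mathbf J\mathbf K.$$

Summing over the time spent in stage 1 shows that $\zeta X_i(j,j')$ is the probability that the unit leaves this stage in shock phase $j'$ and produces a task of type $i$.

The transition matrix within level $k$ is consequently $\zeta\mathbf G_k$, where $\mathbf G_k$ depends on neither $\zeta$ nor $\kappa$. Its entries are affine in $y$ with nonnegative coefficients, and rational in $(\delta,u)$ without poles in $(0,1)^2$. The row sum at $(j,w)$ is

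$$1-c_j+yc_j,\qquad c_j=(\mathbf{JKe})_j.\tag{2}$$

We regard $\mathbf G_k$ as a nonnegative matrix on the larger domain

$$\Omega=\{(\delta,u,y):0<\delta<1,\ 0<u<1,\ y>0\}.$$

Its zero pattern is constant on $\Omega$. Every state leads to every full state: no repair need end during a life, either type of task can be produced, and either shock phase can follow a down period. So $\mathbf G_k$ has exactly one closed class, and this class contains the full states. Its Perron root $r_k$ is positive and real analytic on $\Omega$.

At $y=1$ the matrix $\mathbf G_k$ is stochastic, with stationary vector $\boldsymbol\pi_k$. Put $\sigma_k=\sum_{j,w}\pi_k(j,w)c_j$. First-order perturbation of the simple eigenvalue 1, together with (2), gives

$$r_k=1+\sigma_k(y-1)+O((y-1)^2).\tag{3}$$

### *3.3. Slow repair*

**Lemma 1.** *Let $\delta\to0$, with $u$ and $y$ varying so that $\mathbf L$ and $y\mathbf K$ converge. Let $\bar{\mathbf X}_i=\lim\mathbf X_i$. Then $\mathbf G_k$ converges to the matrix of the following rule. From $(j,w)$, move to $(j',wi)$ with weight $\bar X_i(j,j')$. If $wi$ has length $k$, delete its first letter, and set the shock phase to 2 if that letter is 2.*

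*Proof.* Lives longer than $\nu$ have total weight $O(2^{-\nu})$, uniformly in $\delta$. A repair ends in a given step with probability at most $\delta$. Thus, in the limit, no repair ends during a life. The step in stage $m$ has no effect, since $\mathbf L_*\to\mathbf I$.

If the word reaches length $k$, the system is down for a geometric time. Its parameter is $\mu=\delta$ if the first letter is 1, and $\mu=\delta^3$ otherwise. With $\lambda=1-\delta^2-\delta^3$, the shock phase moves during this time by

$$\mathbf e\boldsymbol\gamma_{st}+\frac{\mu\lambda}{1-(1-\mu)\lambda}(\mathbf I-\mathbf e\boldsymbol\gamma_{st}),\qquad\boldsymbol\gamma_{st}=\frac{(\delta,1)}{1+\delta}.\tag{4}$$

This tends to $\mathbf I$ in the first case and to $\mathbf e\,(0,1)$ in the second. ∎

Take $y=b\delta^{-3}$, with $b>0$ fixed, and $0<u<\delta^4$. Then

$$\bar{\mathbf X}_1=\mathbf I,\qquad\bar{\mathbf X}_2=\begin{pmatrix}0&0\\b&0\end{pmatrix}.$$

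Let $\mathbf Z(b)$ be the limiting block on the full states of level $n$, and let $\rho(b)$ be its spectral radius. In the limit the full states are closed and the other states form a nilpotent block. Hence

$$r_n(\delta,u,b\delta^{-3})\longrightarrow\rho(b).\tag{5}$$

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *If a nonzero polynomial $P(\zeta,b)$ vanishes at $(1/\rho(b),b)$ for all $b>0$, then its degree in $\zeta$ is at least $2^n-1$.*

**Lemma 3.** *There is a nonempty open set of pairs $(\delta,u)$ on which $\sigma_1,\dots,\sigma_n$ are distinct.*

### *3.4. Delayed loss*

Now fix the other parameters and let $\kappa\to0$. During a stay in stage 2, the repairperson completes tasks until the queue is empty or a vacation begins. The shock phase at the loss becomes independent of the past, with distribution $\boldsymbol\gamma_{st}$.

The embedded matrix up to replacement therefore converges to a block triangular matrix $\mathbf G$ with diagonal blocks $\zeta\mathbf G_n,\dots,\zeta\mathbf G_1$.

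Consider two rewards earned from the start of a life to the start of the next. The first is the down time. The second is all the time not spent with an online unit in stage 2. Their expectations converge to vectors $\mathbf g_1$ and $\mathbf g_2$. The entries of $\mathbf G$ and $\mathbf g_i$ are polynomial in $(\zeta,y)$ and rational in $(\delta,u)$ without poles in $(0,1)^2$. With $\boldsymbol\phi_0$ the initial distribution of the embedded chain, put

$$f_i=\boldsymbol\phi_0(\mathbf I-\mathbf G)^{-1}\mathbf g_i.$$

Each replacement cycle contains exactly $n$ stays in stage 2, and the distribution of its final shock phase tends to $\boldsymbol\gamma_{st}$. The Markov renewal-reward theorem gives

$$\frac{n(1-A)}\kappa\to f_1,\qquad\frac1{\Lambda^{NS}}-\frac n\kappa\to f_2,\qquad\mathbb E\tau-\frac n\kappa\to f_2.\tag{6}$$

**Proposition 1.** *Write $f_i=N/Q$, with $N$ and $Q$ coprime polynomials in $(\zeta,y,\delta,u)$. Then $Q$ has degree at least $2^n-1$ in $\zeta$.*

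*Proof.* We first show that the pole contributed by level $n$ is not cancelled. Fix $(\delta,u)$ in the open set of Lemma 3. Put $\zeta=1-hp$ and $y=1-hq$, with $p,q>0$ and $h\downarrow0$. By (3),

$$1-\zeta r_k=h(p+\sigma_kq)+O(h^2),\qquad h(\mathbf I-\zeta\mathbf G_k)^{-1}\to\frac{\mathbf e\boldsymbol\pi_k}{p+\sigma_kq}.$$

Every level is entered with probability one, so

$$hf_i\to\sum_{k=1}^n\frac{a_k}{p+\sigma_kq},\tag{7}$$

where $a_k$ is the mean of $\mathbf g_i$ under $\boldsymbol\pi_k$ at $\zeta=y=1$. We have $a_k>0$, because a down period can follow every full state.

The ring of convergent power series at $(\zeta,y)=(1,1)$ has unique factorisation. In this ring, $\det(\mathbf I-\mathbf G)$ is a unit times the product of the irreducible elements $1-\zeta r_k$. Let $Q_0$ be the reduced denominator of $f_i$ as a function of $(\zeta,y)$. It divides this determinant.

Suppose that $1-\zeta r_n$ does not divide $Q_0$. Then $f_i\prod_{k<n}(1-\zeta r_k)$ is analytic at $(1,1)$. By (7), its homogeneous Taylor term of degree $n-2$ is

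$$\prod_{k<n}(p+\sigma_kq)\cdot\sum_{k=1}^n\frac{a_k}{p+\sigma_kq}.$$

This is not a polynomial, since $a_n>0$ and the $\sigma_k$ are distinct. The contradiction shows that $1-\zeta r_n$ divides $Q_0$.

For the fixed pair $(\delta,u)$, the polynomial $Q$ is a multiple of $Q_0$. Hence

$$Q(1/r_n,y,\delta,u)=0\tag{8}$$

for $y$ near 1. By analyticity, (8) holds for all $y>0$, and then throughout the connected set $\Omega$.

Choose a sequence with $\delta\to0$ and $0<u<\delta^4$, along which $Q(\cdot,\cdot,\delta,u)$ is not the zero polynomial. Scale each polynomial $Q(\zeta,b\delta^{-3},\delta,u)$ in $(\zeta,b)$ so that its coefficient vector has norm one. A subsequence converges to a nonzero polynomial $P(\zeta,b)$ whose degree in $\zeta$ is at most that of $Q$. By (5) and (8), Lemma 2 applies to $P$. ∎

## 4. Measures

### *4.1. Stationary availability, replacement rate and mean replacement time*

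**Theorem 1.** *On every admissible class, for every $n\ge2$ and $1\le R\le n$,*

$$\deg A\ge2^n-1,\qquad\deg\Lambda^{NS}\ge2^n-1,\qquad\deg\mathbb E\tau\ge2^n-1.$$

*Proof.* Let $d$ be one of these degrees. In the test systems, the only coordinates that depend on $\zeta$ are $x_1=\zeta/2$ and $x_2=\zeta y$. So, for fixed $y,\delta,u,\kappa$, the corresponding left side of (6) is a ratio of polynomials in $\zeta$ of degree at most $d$.

Normalise their joint coefficient vector and let $\kappa\to0$ along a convergent subsequence. We obtain polynomials $\bar N,\bar Q$ of degree at most $d$, not both zero, with $\bar N=\bar Qf_i$ on $(0,1)$. Thus $\bar Q\ne0$, and $f_i$ has degree at most $d$ in $\zeta$.

A generic choice of $(y,\delta,u)$ preserves the coprimality and the degrees of $N$ and $Q$ in Proposition 1. Therefore $d\ge2^n-1$. ∎

### *4.2. Transient availability and time up to replacement*

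A *representation of order $d$* of a sequence $s(\nu)$ is an identity $s(\nu)=\mathbf a\mathbf B^\nu\mathbf c$ for all $\nu\ge0$, where $\mathbf B$ is a $d\times d$ matrix. Complex entries are allowed.

**Theorem 2.** *For almost every point of an admissible class, the following holds simultaneously for all $n\ge2$ and $1\le R\le n$. Every representation of $A(\nu)$, and every representation of $P(\tau>\nu)$, has order at least $2^n-1$.*

*Proof.* Let $s(\nu)$ be either sequence, and let $\mathbf H$ be the corresponding matrix $\mathbf D$ or $\mathbf D'$. Let $\mathbb F$ be the field of rational functions over $\mathbb Q$ in the coordinates other than $x_1,x_2$. Write

$$\sum_{\nu\ge0}s(\nu)z^\nu=\frac{N(z)}{Q(z)}$$

in lowest terms in $\mathbb F[x_1,x_2,z]$. Since $Q$ divides $\det(\mathbf I-z\mathbf H)$, we may take $Q(0)=1$.

Put $d=\max\{\deg_zQ,\ 1+\deg_zN\}$. By Kronecker's theorem [13, Ch. XV], the Hankel matrix $(s(i+j))_{i,j\ge0}$ has rank $d$ over $\mathbb F(x_1,x_2)$.

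Give weight 1 to $x_1,x_2$ and weight $-1$ to $z$. The weight of a polynomial is the largest weight of its monomials, and it is additive under multiplication. As $\mathbf H$ is affine in $(x_1,x_2)$, the polynomial $\det(\mathbf I-z\mathbf H)$ has weight 0. Both $Q$ and its cofactor have constant term 1, so both have weight 0.

Also, $s(\nu)$ is a polynomial of degree at most $\nu$ in $(x_1,x_2)$, so $N$ has weight at most 0. Hence every coefficient of $N(z)$ and $Q(z)$ has degree at most $d$ in $(x_1,x_2)$.

For the replacement time, $\mathbb E\tau=N(1)/Q(1)$. For the availability, the generating function has a simple pole at 1, and $A=-N(1)/Q'(1)$. In both cases Theorem 1 gives $d\ge2^n-1$.

Some Hankel minor of order $d$ is a nonzero rational function of the parameters. Wherever it is nonzero, every representation has order at least $d$. The exceptional set, taken over all $n$ and $R$, is a countable union of null sets. ∎

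In particular, the bound applies to every PH representation of $\tau$ and to every MMAP that reproduces the replacement events. By (1), it is sharp up to a factor independent of $n$.

### *4.3. Cases with a smaller order*

Some exceptional parameter values must be excluded. If the two task durations have the same distribution, the types can be forgotten and $O(n^2)$ states suffice.

The service discipline also matters. Under non-preemptive priority, it is enough to store $k$, the number of tasks of each type, the type in service and the phases. This gives $O(n^3)$ states.

Finally, the hypothesis $t\ge2$ cannot simply be deleted.

**Proposition 2.** *If $t=R=1$, then $\tau$ has a PH representation of order $O(n^3)$.*

*Proof.* As $t=1$, successive lives and their outcomes are independent and identically distributed under any service discipline. As $R=1$, repairs never overlap lives. Every task is completed before the last loss. Thus $\tau$ is the sum of the lives, the vacation time spent while down, and all the task durations. This sum does not depend on the order of service, so the priority model represents it. ∎

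## 5. Rewards and the cost of exact evaluation

### *5.1. Net profit*

Up to an additive constant, the stationary net profit optimised in [1] is $\Phi=\Phi_0-n\cdot fnu\cdot\Lambda^{NS}$. Here $fnu$ is the price of a new unit, and the rational function $\Phi_0$ does not involve it.

**Corollary 1.** *Fix an admissible class, $n\ge2$, $R$ and all other costs. Then $\deg\Phi\ge2^n-1$ for all but finitely many values of $fnu$.*

*Proof.* Restrict to a generic line along which only $x_1$ and $x_2$ vary. By Theorem 1, $\Lambda^{NS}$ has at least $2^n-1$ complex poles on it, counted with multiplicity and including infinity. Each pole can have a lower order in $\Phi$ for at most one value of $fnu$. ∎

### *5.2. Length of the exact values*

**Theorem 3.** *Fix an admissible class, and let $F$ be $A$, $\Lambda^{NS}$ or $\mathbb E\tau$. For every $n\ge2$ and $1\le R\le n$, there is an interior point with rational coordinates of $O(n)$ bits at which the reduced denominator of $F$ is at least $2^{\,n(2^n-1)}$. The implied constant depends only on the class.*

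The proof is in Appendix C. Conversely, Cramer's rule shows that $O(n2^n)$ bits always suffice for such data. Any algorithm that returns the exact fraction therefore needs exponential time in the worst case. No complexity hypothesis is involved.

## 6. A numerical example

The example of [1] with geometric vacations has

$$m=4,\quad n_1=2,\quad t=\varepsilon=2,\quad\upsilon=1,\quad z_1=z_2=3.$$

Every probability that is positive in a test system is positive in that example. Its pattern of zeros therefore defines an admissible class. Theorem 2 holds with probability one after any absolutely continuous perturbation of its data within this class, however small.

Take $R=3$, the threshold selected in [1]. Levels 1 and 2 have 28 and 136 states. A level $k\ge3$ has $18\cdot2^k-16$ vacation states and $42\cdot2^k$ working states. For $n\ge3$ the total is $120\cdot2^n-16n-284$.

For almost all data in this class, no exact reduction can therefore gain a factor of 120, whatever the value of $n\ge3$. Table 1 compares the two bounds.

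**Table 1.** Bounds on the minimal order for almost all data in the class of the example

| $n$ | Lower bound | Order of the model |
|---|---|---|
| 4 | 15 | 1,572 |
| 10 | 1,023 | 122,436 |
| 20 | 1,048,575 | 125,828,516 |
| 30 | 1,073,741,823 | 128,849,018,116 |

## 7. Conclusions

With at least two shock phases, two minor stages and one major stage, the order of the model in [1] is optimal up to a constant factor for almost all parameter values. This remains true when only the availability function or only the replacement time is required. The stationary measures have exponential degree, and their exact values can have exponential length.

The results concern exact analysis and do not exclude efficient approximation. They do not decide whether a particular numerical point, such as the unperturbed data of [1], is exceptional. The case $t=1$, $R\ge2$ is also left open.

## Appendix A

*Proof of Lemma 2*

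Encode a full state $(j,w)$ by particles on the sites $0,\dots,n-1$. Site 0 is occupied if $j=2$, and site $i\ge1$ is occupied if $w_i=2$. By Lemma 1, one step of $\mathbf Z(b)$ acts as follows:

- A particle at $i\ge1$ moves to $i-1$.
- A particle at 0 stays there with weight 1, or moves to $n-1$ with weight $b$.
- Two particles arriving at 0 merge.

Thus $\mathbf Z(b)$ is block triangular. Let $\mathbf Z_l$ be the diagonal block with $l$ particles, and let $\rho_l$ be its spectral radius. Then $\rho=\max_l\rho_l$ and $\rho_0=1$.

*Step 1. The characteristic polynomials are irreducible.*

The characteristic polynomial of $\mathbf Z_1(b)$ is $x^n-x^{n-1}-b$. A move from 0 to $n-1$ permutes the order of $l$ particles cyclically, with sign $(-1)^{l-1}$. Hence $\mathbf Z_l(b)$ is the matrix of $l\times l$ minors of $\mathbf Z_1((-1)^{l-1}b)$. Its eigenvalues are the products of $l$ of the roots $\xi_1,\dots,\xi_n$ of

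$$x^n-x^{n-1}=(-1)^{l-1}b.\tag{9}$$

The Galois group of (9) over $\mathbb C(b)$ is transitive, because the equation is linear in $b$. Monodromy around $b=0$ gives an $(n-1)$-cycle, so the group is doubly transitive. The simple critical point $x=(n-1)/n$ gives a transposition. The group is therefore the full symmetric group.

Different $l$-subsets give different products. Otherwise, transpose an index $i$ belonging only to the first subset with an index $i'$ belonging only to the second. This gives $\xi_i^2=\xi_{i'}^2$, so $\xi_i+\xi_{i'}=0$. By double transitivity every pair of roots would have sum zero, whereas the sum of all the roots is 1.

It follows that $F_l(x,b)=\det(x\mathbf I-\mathbf Z_l)$ is irreducible over $\mathbb C(b)$, of degree $\binom nl$. As $b\to\infty$, its roots have modulus asymptotic to $b^{l/n}$. So $F_1,\dots,F_n$ are distinct.

*Step 2. The block $\mathbf Z_l$ is primitive for $1\le l<n$ and $b>0$.*

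Regard the sites as a ring. If no particle ever stays at 0, then $n$ steps restore the configuration. If exactly one stay occurs, the effect of $n$ steps is to advance that particle by one site. This is possible whenever the next site is vacant.

On a ring with a vacancy, these advances connect all $l$-subsets. Thus $\mathbf Z_l^n$ is irreducible and has a positive diagonal.

*Step 3. For $1\le l<n$ and $b>0$, we have $\rho_{l-1}\rho_{l+1}<\rho_l^2$.*

Fix a horizon $H$. Form a bipartite graph with an outgoing copy of each site at times $0,\dots,H-1$ and an incoming copy at times $1,\dots,H$. Join consecutive times by the weighted one-particle moves. At each inner time, join the two copies of each site by a *vacancy edge* of weight 1.

Collision-free trajectories of $l$ particles correspond, with their weights, to matchings that cover all inner copies and have $n(H-1)+l$ edges.

Take such matchings for $l+1$ and for $l-1$ particles. Their symmetric difference contains at least two alternating paths with one more edge from the first matching than from the second. Each such path has odd length and cannot end at an inner copy. It therefore joins time 0 to time $H$.

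Exchange the edges along the path of this kind with the smallest starting site. We obtain two trajectories of $l$ particles, with the same product of weights. The map is at most $n$-to-one, since it can be reversed once that site is known.

The exchanged path still belongs to the symmetric difference. Each of its endpoints is covered by exactly one matching. It also uses a vacancy edge at every inner time, because the vacancy edges at that time separate time 0 from time $H$. The two new trajectories therefore have different configurations at every time.

Let $\mathbf Y$ be the principal submatrix of $\mathbf Z_l\otimes\mathbf Z_l$ on pairs of different configurations. We have shown that

$$(\mathbf e^{\top}\mathbf Z_{l-1}^H\mathbf e)(\mathbf e^{\top}\mathbf Z_{l+1}^H\mathbf e)\le n\,\mathbf e^{\top}\mathbf Y^H\mathbf e.$$

Taking $H$-th roots and letting $H\to\infty$ bounds $\rho_{l-1}\rho_{l+1}$ by the spectral radius of $\mathbf Y$. By Step 2, $\mathbf Z_l\otimes\mathbf Z_l$ is irreducible. Its proper principal submatrix $\mathbf Y$ thus has spectral radius strictly less than $\rho_l^2$.

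*Step 4. Each of $\rho_1,\dots,\rho_n$ equals $\rho$ on an interval.*

The ratios $q_l=\rho_l/\rho_{l-1}$ are continuous in $b>0$ and strictly decreasing in $l$. All tend to infinity as $b\to\infty$, so $\rho=\rho_n$ for large $b$.

As $b\to0$, the roots of (9) tend to $1,0,\dots,0$, so $q_2\to0$. For $1\le l<n$ there is consequently a smallest $b>0$ with $q_{l+1}=1$. On an interval just below it we have $q_l>1>q_{l+1}$, and so $\rho=\rho_l$.

Now let $P$ have degree $d$ in $\zeta$. For each $l=1,\dots,n$, the polynomials $x^dP(1/x,b)$ and $F_l(x,b)$ have a common root for infinitely many $b$. They are therefore not coprime over $\mathbb C(b)$. By Step 1, the product $F_1\cdots F_n$ divides $x^dP(1/x,b)$. Hence

$$d\ge\sum_{l=1}^n\binom nl=2^n-1.\qquad∎$$

## Appendix B

*Proof of Lemma 3*

Take $y=1$ and $u=1/2$, and let $\delta\to0$. Lemma 1 applies with

$$\bar{\mathbf X}_1=\operatorname{diag}(2/3,1),\qquad\bar{\mathbf X}_2=\operatorname{diag}(1/3,0).$$

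Moreover, $c_1\to1/3$ and $c_2=O(\delta^3)$.

Call $(j,w)$ *quiet* if $j=2$ and $w$ contains no letter 2. Call the other states *active*. In the limiting chain, the quiet state $s_*=(2,1^{k-1})$ is absorbing and is reached from every state. Hence $\boldsymbol\pi_k$ tends to the point mass at $s_*$.

A transition from a quiet state to an active state requires a shock in phase 2. Such a shock has probability $O(\delta^3)$ during a life, and $O(\delta^2)$ during a down period spent on corrective repair. By (4), the transition from $s_*$ to $s'=(1,1^{k-1})$ has probability $\delta^2(1+o(1))$. The other transitions from $s_*$ to active states have probability $O(\delta^3)$.

Use superscripts $q$ and $a$ for the quiet and active blocks. The balance equations give

$$\boldsymbol\pi_k^a=\boldsymbol\pi_k^q\,\mathbf G_k^{qa}(\mathbf I-\mathbf G_k^{aa})^{-1}.$$

The inverse converges, because the active states are transient in the limit. So $\sigma_k/\delta^2$ tends to the expected number of letters 2 produced by the limiting chain started at $s'$.

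That chain remains in shock phase 1 until its first letter 2 is deleted. This happens at the end of the $(k-1)$-th life after the one that produced the letter. Each of these $k-1$ lives produces another 2 with probability $1/3$, and none is produced afterwards. Therefore

$$\sigma_k/\delta^2\to1+\frac{k-1}3.$$

The $\sigma_k$ are thus distinct for $u=1/2$ and small $\delta$. By continuity they remain distinct on an open set. ∎

## Appendix C

*Proof of Theorem 3*

All constants depend only on the class. Let $d$ be the larger of the total degrees, in all coordinates, of the reduced numerator and denominator of $F$. Theorem 1 and (1) give $2^n-1\le d=O(2^n)$.

*Restriction to a line.* For interior points $\theta_0,\theta_1$ and $x\ge0$, put

$$\theta(x)=\frac{x\theta_0+\theta_1}{x+1}.$$

Homogenise the numerator and denominator of $F$ to degree $d$ and restrict them to this line. Their resultant is a polynomial in $(\theta_0,\theta_1)$ of degree at most $2d^2$. It is nonzero, because coprime forms remain coprime on a generic line.

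This resultant cannot vanish on a product grid with more than $2d^2$ values per coordinate. Using a dyadic grid in a fixed interior cube, we find $\theta_0,\theta_1$ with $O(n)$ bits such that

$$F(\theta(x))=N(x)/Q_1(x),$$

with $N,Q_1$ coprime in $\mathbb Z[x]$ and of degree at most $d$. The degree of $Q_1$ is exactly $d$, since the denominator of $F$ does not vanish at $\theta_0$.

By Cramer's rule, $N$ and $Q_1$ divide nonzero integer polynomials of degree $O(2^n)$ whose coefficients have $O(n2^n)$ bits. Mignotte's inequality [14] states that the coefficients of a divisor of $P$ in $\mathbb Z[x]$ are at most $2^{d'}\|P\|_2$ in absolute value, where $d'$ is the degree of the divisor. So the coefficients of $N$ and $Q_1$ also have $O(n2^n)$ bits.

Let $Q$ be the primitive part of $Q_1$, and put $\Delta=|\operatorname{Res}(N,Q)|\ge1$. Then $\log\Delta=O(n4^n)$. For a positive integer $x$, $\gcd(N(x),Q(x))$ divides $\Delta$. The reduced denominator of $F(\theta(x))$ is therefore at least

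$$\frac{|Q(x)|}{\gcd(Q(x),\Delta)}.\tag{10}$$

*Bounding the cancellation.* Choose $x$ uniformly from $\{1,\dots,X\}$, where $X=2^{Cn}\ge\log\Delta$ and $C$ is a large integer. Let $p^e$ be the exact power of a prime $p$ dividing $\Delta$.

Over a finite extension of $\mathbb Q_p$, with valuation normalised by $v(p)=1$, Gauss's lemma gives

$$Q(x)=\prod_{i=1}^d(a_ix-b_i),\qquad\min\{v(a_i),v(b_i)\}=0.$$

For $j\ge1$, the integers $x$ with $v(a_ix-b_i)>j-1$ lie in at most one residue class modulo $p^j$. Summing over $i$ and over $j\le e$ gives

$$\mathbb E\min\{v(Q(x)),e\}\le d\left(\frac1{p-1}+\frac eX\right).$$

Consequently,

$$\mathbb E\log\gcd(Q(x),\Delta)\le d\left(\sum_{p\mid\Delta}\frac{\log p}{p-1}+\frac{\log\Delta}X\right)\le C_1nd,$$

with $C_1$ independent of $C$. For the last inequality, the primes up to $2+\log\Delta$ contribute $O(n)$ by Mertens' estimate, and the larger primes contribute at most 1.

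At least half of the choices of $x$ thus satisfy $\log\gcd(Q(x),\Delta)\le2C_1nd$. At most $d(2\sqrt X+1)$ choices lie within distance $\sqrt X$ of a complex root of $Q$, and this number is less than $X/2$ for large $C$. All the other choices satisfy $|Q(x)|\ge X^{d/2}$.

Some $x$ has both properties. For this $x$, the logarithm of (10) is at least

$$\left(\tfrac C2\log2-2C_1\right)nd\ \ge\ nd\log2$$

once $C$ is large enough. The point $\theta(x)$ is interior and its coordinates have $O(n)$ bits. ∎
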